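\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\sv}{\mathsf{Sv}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Istar}{\textup{I}$\star$}
\setlist{nosep}

\title{How Often Shapley Values Miss a Relevant Feature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Earlier work constructed boolean classifiers, on arbitrarily many features, whose Shapley values disagree with feature relevancy. Among these disagreements, the most demanding ones ask that a relevant feature receive a Shapley value of exactly zero. The known constructions yield about $2^{2^{n/2}}$ of the $2^{2^n}$ functions on $n$ features, and the true number was left open. This paper determines it. The fraction of functions that give value zero to a relevant feature at some instance is asymptotic to an explicit constant times $n^{5/2}2^n/\lcm\{j2^j: j\le n\}$, which is $e^{-n+o(n)}$. If an irrelevant feature must also have a non-zero value at that instance, the fraction is $(4e)^{-n+o(n)}$, and we find the next term of the exponent. Finally, $2^{2^n-2^{(1+o(1))\sqrt{(n\ln n)/2}}}$ functions have an instance at which all the relevant features have value zero and no irrelevant feature does. Each estimate is both a lower and an upper bound.
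\end{abstract}

\section{Introduction}\label{sec:intro}

Shapley values~\cite{shapley} are a standard way of dividing the prediction of a machine learning model among its features~\cite{sk10,ll17}. Logic-based explainability asks a different question, namely which minimal sets of feature values force the prediction~\cite{scd18,inms19}. A feature that belongs to some such set is \emph{relevant}, and every other feature is \emph{irrelevant}.

The two views can conflict. Huang and Marques-Silva~\cite{hms-refutation} consider five kinds of conflict, called issues I1 to I5, and prove that each occurs for boolean functions with arbitrarily many features. They also give lower bounds on the number of functions affected, and they propose the distribution of such functions as a topic for further research.

Two of the issues differ in nature from the others. Issues I1, I2 and I5 ask for inequalities between Shapley values. Issues I3 and I4 ask that a relevant feature have a value of \emph{exactly} zero, so a weighted sum of $2^n$ function values must cancel. The constructions in~\cite{hms-refutation} obtain the cancellation from two copies of one function on about $n/2$ features. This restricts the parity of $n$ and produces only about $2^{2^{n/2}}$ functions.

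This paper counts the functions that exhibit I3 and I4, for all large $n$. It also counts those for which the conflict is complete, with all the relevant features at zero and all the irrelevant features away from zero. We call this issue \Istar; as defined in Section~\ref{sec:issues}, it forces I1 to I5 at a single instance. Table~\ref{tab:results} gives the leading terms, and Section~\ref{sec:main} gives the full statements. The number of functions that exhibit I3 is obtained up to a factor $1+o(1)$.

\begin{table}[h]
\centering
\caption{Base-2 logarithm of the number of functions on $n$ features that exhibit each issue.}\label{tab:results}
\medskip
\begin{tabular}{cll}\toprule
Issue & Lower bound in~\cite{hms-refutation} & This paper (lower and upper bound)\\\midrule
I3 & about $2^{(n-1)/2}$, for odd $n$ & $2^n-n\log_2 e+o(n)$\\[2pt]
I4 & about $2^{(n-2)/2}$, for even $n$ & $2^n-n\log_2(4e)+o(n)$\\[2pt]
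\Istar & none & $2^n-2^{(1+o(1))\sqrt{(n\ln n)/2}}$\\\bottomrule
\end{tabular}
\end{table}

The lower bounds show that the known constructions account for a negligible share of the examples. The upper bounds show that exact zeros are nevertheless exponentially rare. The rate is arithmetic in origin: the number $e$ in Table~\ref{tab:results} comes from the prime number theorem.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the notation and discusses related work. Section~\ref{sec:issues} lists the issues and rewrites Shapley values in a form suited to counting. Section~\ref{sec:main} states the main results, each with the idea of its proof. Section~\ref{sec:conc} concludes. Complete proofs are given in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Boolean classifiers.}
The set of features is $\F=\{1,\dots,n\}$, and $m=n-1$ throughout. A classifier is a function $\kappa:\{0,1\}^n\to\{0,1\}$. An instance is a point $\vv$ together with its prediction $\kappa(\vv)$. For $T\subseteq\F$, the point $\vv\oplus T$ is obtained from $\vv$ by flipping the coordinates in $T$. We write $T+i$ for $T\cup\{i\}$, and we omit braces around singletons when no confusion can result.

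\paragraph{Shapley values for explainability.}
As in~\cite{hms-refutation}, the input distribution is uniform. Let $\phi(S)$ be the average of $\kappa$ over the points that agree with $\vv$ on $S$. The Shapley value of feature $i$ at $\vv$ is
\begin{equation}\label{eq:sv}
\sv(i)=\sum_{S\subseteq\F\setminus i}\frac{|S|!\,(m-|S|)!}{n!}\bigl(\phi(S+i)-\phi(S)\bigr).
\end{equation}
These values add up to $\phi(\F)-\phi(\emptyset)$, a property known as efficiency.

\paragraph{Logic-based explanations and relevancy.}
An abductive explanation (AXp) is a subset-minimal set $S$ such that every point agreeing with $\vv$ on $S$ has prediction $\kappa(\vv)$. A contrastive explanation (CXp) is a subset-minimal set $T$ with $\kappa(\vv\oplus T)\ne\kappa(\vv)$. A feature is relevant if it lies in some AXp. The AXps are the minimal hitting sets of the CXps and conversely~\cite{inams20}. Hence \emph{a feature is relevant if and only if it lies in some CXp}~\cite[Proposition~1]{hms-refutation}, and this is the criterion we use.

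\paragraph{Arithmetic notation.}
Let
\[
L_n=\lcm(1,\dots,n),\qquad D_n=\lcm\{\,j2^j:1\le j\le n\,\},
\]
and let $\Pi_n$ be the product of the odd primes not exceeding $n/2$. Comparing powers of 2 gives $2^nL_n/n\le D_n\le2^nL_n$. By the prime number theorem, $L_n=e^{n+o(n)}$ and $\Pi_n=e^{n/2+o(n)}$. The distance from a real number $x$ to the nearest integer is written $\|x\|$.

\paragraph{Related work.}
The issues were first found by enumerating functions on at most four features~\cite{hms-inadequacy}. For example, 7800 of the 65534 non-constant functions on four features exhibit I3~\cite{msh-game}. The closest work to ours is~\cite{hms-refutation}. Further constructions, some for non-boolean and regression models, appear in~\cite{hms-ijar,hms-additional,lhms-lipschitz}. Arenas, Rodriguez-Reveco and Schild~\cite{ars} bound the Shapley value of an irrelevant feature, and prove that no index that is linear in the classifier vanishes exactly on the irrelevant features. We know of no earlier upper bound on the number of functions with I3 or I4, and of no lower bound near the true number.

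Several of our tools come from elsewhere. The integral formula in Lemma~\ref{lem:formula} is an instance of Owen's multilinear extension~\cite{owen}; its Fourier counterpart is in~\cite{gak}. Shapley values were linked to the Laplacian of the hypercube by Stern and Tettenhorst~\cite{st19}. Denominators of the same kind as $D_n$ occur in the sandpile group of the hypercube~\cite{bai,gmmy}. Studying a function that is harmonic modulo one by rounding it and applying the Laplacian is a technique from the theory of sandpile Markov chains~\cite{jlp,hjl}. Counting exact combinatorial structures through a local limit theorem is the approach of Kuperberg, Lovett and Peled~\cite{klp}.

\section{Relating Vanishing Shapley Values with Feature Relevancy}\label{sec:issues}

\paragraph{Issues with Shapley values.}
A function exhibits an issue if the corresponding condition holds at some instance. The first five conditions are those of~\cite{hms-refutation}.
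\begin{itemize}[leftmargin=1cm,topsep=3pt]
\item[\textbf{I1.}] Some irrelevant feature has a non-zero Shapley value.
\item[\textbf{I2.}] Some irrelevant feature exceeds some relevant feature in absolute Shapley value.
\item[\textbf{I3.}] Some relevant feature has Shapley value zero.
\item[\textbf{I4.}] Conditions I1 and I3 both hold.
\item[\textbf{I5.}] Some irrelevant feature exceeds every other feature in absolute Shapley value.
\item[\textbf{I}$\star$\textbf{.}] The features with Shapley value zero are exactly the relevant ones, and I5 holds.
\end{itemize}
Constant functions satisfy none of these conditions, and a non-constant function has a relevant feature at every instance. So \Istar\ implies each of I1 to I5. We write $P_3(n)$, $P_4(n)$ and $P_\star(n)$ for the fractions of the $2^{2^n}$ functions that exhibit I3, I4 and \Istar.

\paragraph{Shapley values as weighted sums.}
For $0\le k\le m$, for $h:2^\F\to\R$ and for $i\in\F$, define
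\begin{equation}\label{eq:sigma}
w_k=\int_0^{1/2}t^k(1-t)^{m-k}\,dt,\qquad
\sigma_i(h)=\sum_{T\subseteq\F\setminus i}w_{|T|}\bigl(h(T)-h(T+i)\bigr).
\end{equation}

\begin{restatable}{lemma}{LemFormula}\label{lem:formula}
Let $g(T)=\kappa(\vv\oplus T)$. Then $\sv(i)=\sigma_i(g)$, and this number is an integer multiple of $1/D_n$.
\end{restatable}

Replacing $\vv$ by $\vv\oplus i$ changes only the sign of $\sv(i)$. So whether $\sv(i)$ vanishes is a property of the edge $\{\vv,\vv\oplus i\}$ of the hypercube. We denote this edge by $\alpha=(\vv,i)$ and write $X_\alpha$ for $\sv(i)$. The \emph{antipode} of $\alpha$ is the edge $\bar\alpha=(\vv\oplus(\F\setminus i),i)$.

\begin{example}
For $n=3$ we have $D_3=24$ and $(w_0,w_1,w_2)=(7,2,1)/24$. Take the function $(x_1\wedge\neg x_3)\vee(x_2\wedge x_3)$ from~\cite{hms-refutation} and $\vv=(1,1,1)$. The set $\{1,3\}$ is a CXp, so feature 3 is relevant. In $\sigma_3(g)$, the sets $\{1\}$ and $\{2\}$ contribute $w_1$ and $-w_1$, and the other sets contribute nothing. Thus $\sv(3)=0$. Here the terms cancel among sets of equal size. The counts below also take in the cancellations between sets of different sizes.
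\end{example}

\section{Counting the Functions that Exhibit the Issues}\label{sec:main}

All asymptotic statements refer to $n\to\infty$, with no condition on the parity of $n$.

\begin{restatable}{proposition}{PropThree}\label{prop:three}
The fraction of boolean functions on $n$ features that exhibit I3 is
\[
P_3(n)=(1+o(1))\,\frac{\vartheta}{4\sqrt\pi}\cdot\frac{n^{5/2}\,2^n}{D_n},
\qquad\text{where}\quad
\vartheta=\frac1{\sqrt{2\pi}}\sum_{k\in\Z}e^{-k^2/2}=1.000000005\ldots
\]
In particular, $P_3(n)=e^{-n+o(n)}$.
\end{restatable}

\begin{proof}[Proof idea]
For a random function, $X_\alpha$ lies on a grid of spacing $1/D_n$. We prove a local limit theorem at this exponentially fine scale. The weights $w_k$ obey a three-term recurrence with small integer coefficients. Consequently, if most of the numbers $\theta w_k$ are near integers, then those integers obey the same recurrence, and a divisibility argument puts $\theta$ near a multiple of $D_n$. This controls the characteristic function of $X_\alpha$. The same argument shows that two edges rarely vanish together, so the probabilities of the $n2^{n-1}$ edges can be added.
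\end{proof}

\begin{restatable}{proposition}{PropFour}\label{prop:four}
The fraction of boolean functions on $n$ features that exhibit I4 is
\[
P_4(n)=\frac{1}{2^nD_n}\exp\Bigl(\Bigl(\frac12+\frac{4}{\ln(8/3)}+o(1)\Bigr)\ln^2n\Bigr).
\]
In particular, $P_4(n)=(4e)^{-n+o(n)}$.
\end{restatable}

\begin{proof}[Proof idea]
The likeliest way for a feature $j$ to be irrelevant is that all but $O(\ln n)$ single flips change the prediction. This costs a factor of about $2^{-n}$, and it moves the expected value of $\sv(i)$ away from zero. Moving it back costs another $2^{-n}$. Hitting zero exactly costs $1/D_n$, and there are $2^n$ instances. The second-order term comes from the $O(\ln n)$ exceptional features. The pairs of them that preserve the prediction form a graph with few triangles, and a weighted count of such graphs gives the constant $8/3$.
\end{proof}

\begin{restatable}{proposition}{PropStar}\label{prop:star}
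The fraction of boolean functions on $n$ features that exhibit \Istar\ satisfies
\[
\log_2\log_2\frac1{P_\star(n)}=(1+o(1))\sqrt{\frac{n\ln n}{2}}.
\]
The same estimate holds if one asks only for an instance at which every relevant feature has Shapley value zero.
\end{restatable}

\begin{proof}[Proof idea]
Having $s$ irrelevant features fixes $2^s$ values of the function. By efficiency, these features must carry a total Shapley value of about $1/2$. This requires the function to be biased up to distance about $\ell=(n\ln2)/s$ from the instance, which costs roughly $\binom n\ell$ further bits. The two costs balance at $s=\sqrt{(n\ln n)/2}$. For the lower bound, we build a fractional function with the desired Shapley values and round it at random. We then remove the rounding errors exactly, by changing polynomially many values.
\end{proof}

Since I4 implies I1 and I2, Proposition~\ref{prop:four} gives $2^{2^n-O(n)}$ functions for each of these issues. The bounds in~\cite{hms-refutation} are about $2^{2^{n-1}}$ and $2^{2^{n-2}}$. For I5, that paper gives one explicit construction, whereas Proposition~\ref{prop:star} gives $2^{2^n-2^{o(n)}}$ functions. These three consequences are lower bounds only, and we do not claim that they are tight.

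\section{Conclusions}\label{sec:conc}

This paper replaces the known lower bounds for issues I3 and I4 with matching lower and upper bounds, and obtains such bounds for the complete reversal of relevancy as well. The affected functions are far more numerous than earlier constructions show, yet they form a vanishing fraction of all functions. The results are asymptotic, and they weight all functions equally, so they do not predict the behavior of trained models.

One open problem is to find $P_4(n)$ up to a factor $1+o(1)$. Another is to carry out the same counts for functions with small decision trees or circuits.

\appendix
\section{Detailed Proofs}\label{sec:proofs}

Throughout, $n$ is large and $D=D_n$. Unless stated otherwise, $\kappa$ is uniformly random. Once $\vv$ and $i$ are fixed, we write
\[
g(T)=\kappa(\vv\oplus T),\qquad \xi_T=g(T)-g(T+i)\quad(T\subseteq\F\setminus i).
\]
Complementing $\kappa$ negates all Shapley values and preserves relevancy. So, for a fixed $\vv$, we may condition on $g(\emptyset)=0$ when convenient. The CXps are then the minimal sets on which $g=1$.

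We use Hoeffding's inequality in the following form. A sum of independent variables with ranges of lengths $b_1,b_2,\dots$ deviates from its mean by at least $x$ with probability at most $2\exp(-2x^2/\sum b_k^2)$.

\subsection{The Weights}

\LemFormula*
\begin{proof}
The coefficient of $S$ in~\eqref{eq:sv} is $\int_0^1p^{|S|}(1-p)^{m-|S|}dp$. Also, $\phi(S+i)-\phi(S)=\frac12\E\,\xi_T$, where $T$ is a uniform subset of $\F\setminus(S+i)$. If $S$ contains each feature of $\F\setminus i$ independently with probability $p$, then $T$ contains each independently with probability $t=(1-p)/2$. Substituting $t$ for $p$ gives $\sv(i)=\sigma_i(g)$. This is the integral over $[0,1/2]$ of an integer polynomial of degree at most $m$, and $\int_0^{1/2}t^{j-1}dt=1/(j2^j)$.
\end{proof}

The weights are positive and decreasing. By the binomial theorem and the incomplete beta integral,
\begin{equation}\label{eq:w}
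\sum_k\binom mkw_k=\frac12,\qquad n\binom mkw_k=\Pr[\Bin(n,1/2)>k].
\end{equation}
Thus $w_k\le1/(n\binom mk)$, with ratio tending to 1 uniformly for $k\le n/4$. In particular, $w_k\sim k!\,n^{-k-1}$ for fixed $k$, and $w_0\ge mw_1$. Summing over subsets of $\F\setminus i$, we get
\begin{equation}\label{eq:var}
\sum_{|T|\ge k}w_{|T|}^2\le\frac{w_k}2,\qquad\sum_{|T|\ge2}w_{|T|}^2=(2+o(1))\,n^{-4}.
\end{equation}
In the second sum, the sets of size 2 give the main term and the rest give $O(n^{-5})$.

We need a slightly larger family of weights. For $r\in\{1,2\}$ and $0\le k\le d$, let
\[
u_k=u_k^{d,r}=\int_0^{1/2}t^k(1-t)^{d-k}(1-2t)^{r-1}dt,\qquad\bar u_k=u_{d-k}.
\]
Then
\begin{equation}\label{eq:family}
w_k=u_k^{m,1},\qquad w_k+w_{k+1}=u_k^{m-1,1},\qquad w_k-w_{k+2}=u_k^{m-2,2}.
\end{equation}
For $S\subseteq\{1,\dots,d\}$, summing over all $T\subseteq\{1,\dots,d\}$ gives
\begin{equation}\label{eq:fourier}
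\sum_T(-1)^{|S\cap T|}u_{|T|}=\int_0^{1/2}(1-2t)^{|S|+r-1}dt=\frac1{2(|S|+r)}.
\end{equation}
Define an operator on sequences $z=(z_0,\dots,z_d)$ by
\[
(Mz)_k=(d+2r)z_k-kz_{k-1}-(d-k)z_{k+1}.
\]
This is $2r$ plus the Laplacian of the $d$-cube, acting on functions of $|T|$. On the character $(-1)^{|S\cap T|}$, that operator has eigenvalue $2(|S|+r)$. So $M$ is invertible, and~\eqref{eq:fourier} gives $Mu=(1,0,\dots,0)$. By symmetry, $M\bar u=(0,\dots,0,1)$.

Call $z$ \emph{admissible} if $(Mz)_k=0$ for $0<k<d$. An admissible $z$ equals $au+b\bar u$, with $a=(Mz)_0$ and $b=(Mz)_d$. For a fixed $K\ge1$ and large $d$, let $I_K=\{K,\dots,d-K\}$. We use the following extension property.
\begin{itemize}[leftmargin=1cm,topsep=4pt]
\item[(E)] If $(z_k)_{k\in I_K}$ satisfies $(Mz)_k=0$ for $K<k<d-K$, then it has a unique admissible extension. Each $K!\,z_k$ is an integer combination of the given entries, with coefficients that do not depend on $z$. Moreover, $\max_k|z_k|\le(2d+4)^K\max_{k\in I_K}|z_k|$.
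\end{itemize}
To see this, solve $(Mz)_k=0$ for $z_{k-1}$, for $k=K,\dots,1$ in turn, and do the same at the other end. Step $k$ divides by $k$, and the absolute values in a row of $M$ sum to at most $2d+4$.

Finally, let $\Lambda=\{(a,b)\in\R^2:au+b\bar u\in\Z^{d+1}\}$.

\begin{lemma}\label{lem:arith}
Fix $K\ge1$ and let $d$ be large.
\begin{enumerate}[label=(\roman*)]
\item If $(a,b)\in\Lambda$, then $a$ and $b$ are integers and $\Pi_d$ divides $b$. If $b=0$, then $L_{d+1}$ divides $a$.
\item For $r=1$, the additive group generated by $\{u_k:k\in I_K\}$ is $\frac1{D_{d+1}}\Z$. It contains every $u_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Applying $M$ shows that $a,b\in\Z$. Complementing $T$ in~\eqref{eq:fourier} shows that the corresponding sum for $\bar u$ is $(-1)^{|S|}/(2(|S|+r))$. Hence $s+r$ divides $a+(-1)^sb$ for $0\le s\le d$. For an odd prime $p\le d/2$, take $s=p-r$ and $s=2p-r$, which have opposite parities. Then $p$ divides both $a+b$ and $a-b$, so it divides $b$. If $b=0$, then each of $2,\dots,d+1$ divides $a$.

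(ii) The polynomials $t^k(1-t)^{d-k}$, $0\le k\le d$, form a $\Z$-basis of the integer polynomials of degree at most $d$, by triangularity. So the whole sequence $u$ generates the same group as the numbers $1/(j2^j)$ with $j\le d+1$. That group is $\frac1{D_{d+1}}\Z$.

Let $\frac1\theta\Z$ be the subgroup generated by the $u_k$ with $k\in I_K$. By (E), it contains $K!/D_{d+1}$, so $\theta$ is a multiple of $D_{d+1}/K!$. For large $d$, this gives $\theta/(j2^j)\in\Z$ for all $j\le2K$. Now let $2K<j\le d+1$. The polynomial $t^{j-1-K}(1-t)^K$ is divisible by $t^K(1-t)^K$, so it is an integer combination of the basis polynomials with $k\in I_K$. Therefore $\theta$ times its integral is an integer. Its leading term is $\pm t^{j-1}$, so induction on $j$ gives $\theta/(j2^j)\in\Z$. Hence $D_{d+1}$ divides $\theta$, and the subgroup is the whole group.
\end{proof}

\begin{lemma}\label{lem:round}
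Fix a positive integer $C$, and put $K=C+3$ and $\rho=(2d+4)^K$. Let $d$ be large, and suppose that $\theta,\theta'\in\R$ satisfy
\[
\sum_k\binom dk\|\theta u_k+\theta'\bar u_k\|^2\le d^C.
\]
Then $(\theta,\theta')$ is within $\rho$, in each coordinate, of a point of $\frac1{K!}\Lambda$. If $\theta'=0$, then $\theta$ is within $\rho$ of $\frac{L_{d+1}}{K!}\Z$. If $\theta'=0$ and $r=1$, then $\theta$ is within $\rho$ of $D_{d+1}\Z$.
\end{lemma}
\begin{proof}
Let $c=\theta u+\theta'\bar u$. For $k\in I_K$, let $z_k$ be the integer nearest to $c_k$. Then
\[
|c_k-z_k|\le\Bigl(d^C\Big/\binom dK\Bigr)^{1/2}<\frac1{2d+4}.
\]
For $K<k<d-K$, the integer $(Mz)_k=(M(z-c))_k$ has absolute value below 1, so it is zero. By (E), $z$ extends to an admissible sequence $au+b\bar u$ with $K!(a,b)\in\Lambda$. Applying (E) to $c-z$ bounds its entries by $(2d+4)^{K-1}$. Applying $M$ then gives $|\theta-a|\le\rho$ and $|\theta'-b|\le\rho$.

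If $\theta'=0$, then $|K!\,b|\le K!\rho<\Pi_d$. By Lemma~\ref{lem:arith}(i), $b=0$ and $L_{d+1}$ divides $K!\,a$. Moreover, $au_k=z_k\in\Z$ for $k\in I_K$. For $r=1$, Lemma~\ref{lem:arith}(ii) then gives $a\in D_{d+1}\Z$.
\end{proof}

The next lemma is needed only for Proposition~\ref{prop:star}. Its last step is the rounding procedure of Babai~\cite{babai}.

\begin{lemma}\label{lem:digits}
Fix $K\ge1$, and let $r=1$ and $d$ be large. Every $y\in\frac1{D_{d+1}}\Z$ with $|y|\le u_K$ can be written as $\sum_{k\in I_K}z_ku_k$, with integers $|z_k|\le d+4$.
\end{lemma}
\begin{proof}
Define $\Phi:\R^{I_K}\to\R^2$ by $\Phi(z)=\sum_{k\in I_K}z_k(u_k,\bar u_k)$. The rational vectors $(u_k,\bar u_k)$, $0\le k\le d$, generate a lattice $\Gamma$ in $\R^2$ whose dual is $\Lambda$. By Lemma~\ref{lem:arith}(i), the vector $(0,1/\Pi_d)$ has integer inner product with every point of $\Lambda$, so it lies in $\Gamma$. By (E), $(0,K!/\Pi_d)\in\Phi(\Z^{I_K})$. Together with Lemma~\ref{lem:arith}(ii), this gives an integer vector $z$ with $\Phi(z)=(y,y')$ and $|y'|\le K!/\Pi_d\le u_K$.

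Since $u_{d-K}\le u_K/2$, there is a real vector $\zeta$ supported on $\{K,d-K\}$ with $\Phi(\zeta)=(y,y')$ and with entries of absolute value at most 2. The rows of $M$ with indices $K<k<d-K$ are linearly independent integer vectors in $\ker\Phi$. Counting dimensions shows that they span it. Write $z-\zeta$ as a real combination of these rows, round each coefficient to the nearest integer, and subtract the resulting integer combination from $z$. This leaves $\Phi(z)$ unchanged. The absolute values in a column of $M$ sum to at most $2d+4$, so the new entries are at most $2+(d+2)$ in absolute value.
\end{proof}

\subsection{Point Probabilities}

Write $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$. If $X$ takes values in $\frac1D\Z$ and $y\in\frac1D\Z$, then
\begin{equation}\label{eq:inv}
\Pr[X=y]=\frac1D\int_{-D/2}^{D/2}\E\,\chi(\theta(X-y))\,d\theta,
\end{equation}
and the analogous formula holds for pairs. If a bit $\beta$ has mean $q\in[1/3,2/3]$, then $|\E\chi(x\beta)|^2=1-4q(1-q)\sin^2\pi x$. Since $|\sin\pi x|\ge2\|x\|$, it follows that
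\begin{equation}\label{eq:bit}
|\E\chi(x\beta)|\le\exp(-\|x\|^2).
\end{equation}

\begin{lemma}\label{lem:anti}
Fix $C\ge2$. Suppose that the values of $\kappa$ are independent, and that all but at most $n^C$ of them have mean in $[1/3,2/3]$. Then, for all edges $\alpha,\alpha'$ and all $y$:
\begin{enumerate}[label=(\alph*)]
\item $\Pr[X_\alpha=y]\le n^{O(1)}/D$;
\item $\Pr[X_\alpha=X_{\bar\alpha}=0]\le n^{O(1)}/(D\,\Pi_m)$;
\item $\Pr[X_\alpha=X_{\alpha'}=0]\le n^{O(1)}/(D\,L_n)$, if $\alpha'\notin\{\alpha,\bar\alpha\}$.
\end{enumerate}
The implied constants depend only on $C$.
\end{lemma}
\begin{proof}
Let $\alpha=(\vv,i)$ and $\alpha'=(\vv',i')$. Write
\[
\theta X_\alpha+\theta'X_{\alpha'}=\sum_\xx c(\xx)\kappa(\xx),\qquad Q(\theta,\theta')=\sum_\xx\|c(\xx)\|^2.
\]
By~\eqref{eq:bit}, the joint characteristic function has modulus at most $\exp(n^C-Q)$. Let $\mathcal R$ be the set of $(\theta,\theta')\in(\R/D\Z)^2$ with $Q\le2n^C$. By Fourier inversion, the joint probability is at most $e^{-n^2}$ plus the fraction of the torus occupied by $\mathcal R$. The term $e^{-n^2}$ is negligible in all three bounds. We apply Lemma~\ref{lem:round} with $d\in\{m-2,m-1,m\}$ and with exponent $\lceil C\rceil+1$, so that $K$ is a constant and $\rho=n^{O(1)}$.

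(a) Here we use one variable, and $Q(\theta,0)=2\sum_k\binom mk\|\theta w_k\|^2$. By Lemma~\ref{lem:round},
\begin{equation}\label{eq:section}
Q(\theta,0)\le8n^C\quad\Longrightarrow\quad\theta\text{ is within }\rho\text{ of }D\Z.
\end{equation}
These $\theta$ occupy a fraction at most $2\rho/D$ of $\R/D\Z$.

(b) For $\alpha'=\bar\alpha$ we have $Q=2\sum_k\binom mk\|\theta w_k+\theta'w_{m-k}\|^2$. So $\mathcal R$ is covered by squares of side $2\rho$ centered on $\frac1{K!}\Lambda$. By Lemma~\ref{lem:arith}, $\Lambda$ contains $(D\Z)^2$, the second coordinate of each of its points is a multiple of $\Pi_m$, and that coordinate determines the first modulo $D$. Hence there are at most $K!^2D/\Pi_m$ centers on the torus. The fraction covered is at most $4\rho^2K!^2/(D\Pi_m)$.

(c) We eliminate $\theta$ by pairing points. Suppose first that $i'\ne i$. For $T\subseteq\F\setminus\{i,i'\}$, put $\xx=\vv'\oplus T$. The points $\xx$ and $\xx\oplus i$ have opposite coefficients in $X_\alpha$. By~\eqref{eq:family},
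\[
c(\xx)+c(\xx\oplus i)=\theta'u^{m-1,1}_{|T|}.
\]
Suppose now that $i'=i$. We may choose the endpoint $\vv'$ so that $\vv'=\vv\oplus Z$ with $Z\subseteq\F\setminus i$. By hypothesis, $Z$ is neither empty nor all of $\F\setminus i$. Pick $l\in Z$ and $l'\in\F\setminus(Z+i)$. For $T\subseteq\F\setminus\{i,l,l'\}$, put $\xx=\vv'\oplus T$. The points $\xx$ and $\xx\oplus\{l,l'\}$ are at the same distance from $\vv$ and agree with $\vv$ on $i$. So they have equal coefficients in $X_\alpha$, and
\[
c(\xx)-c(\xx\oplus\{l,l'\})=\theta'u^{m-2,2}_{|T|}.
\]
In both cases the pairs are disjoint. Since $\|x\pm x'\|^2\le2\|x\|^2+2\|x'\|^2$, we get $\sum_k\binom dk\|\theta'u_k\|^2\le2Q$ for the respective kernel $u$. By Lemma~\ref{lem:round}, every point of $\mathcal R$ has $\theta'$ within $\rho$ of $\frac{L_{n-2}}{K!}\Z$. This confines $\theta'$ to a fraction $n^{O(1)}/L_n$ of its range, because $L_n\le n^2L_{n-2}$.

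Finally, if $(\theta_1,\theta')$ and $(\theta_2,\theta')$ both lie in $\mathcal R$, then $Q(\theta_1-\theta_2,0)\le8n^C$. By~\eqref{eq:section}, for each $\theta'$ the possible values of $\theta$ occupy a fraction at most $2\rho/D$. Multiplying the two fractions proves the claim.
\end{proof}

\begin{lemma}[Local limit theorem]\label{lem:llt}
Let $B\subseteq\F\setminus i$ have size $O(\ln n)$. Let $Y=\sum w_{|T|}\xi_T$, the sum being over the sets $T\subseteq\F\setminus i$ with $|T|\ge2$ and $T\not\subseteq B$. Uniformly for $y\in\frac1D\Z$, with $\tau=n^2y$:
\begin{enumerate}[label=(\alph*)]
\item $\Pr[Y=y]=O(n^2e^{-|\tau|}/D)$;
\item if $|\tau|\le2\ln n$, then $\displaystyle\Pr[Y=y]=(1+o(1))\frac{n^2}{\sqrt{2\pi}\,D}\exp\bigl(-(1+o(1))\tau^2/2\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Sums over $T$ in this proof have the same range as in $Y$. For each $k\ge2$, they omit a fraction at most $(|B|/m)^2=o(1)$ of the sets of size $k$. In total they omit $n^{O(1)}$ sets. Put $b_T=n^2w_{|T|}$. Then $\max b_T=O(1/n)$, and $\sum b_T^2\to2$ by~\eqref{eq:var}. Let
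\[
\Psi(\lambda)=\ln\E\,e^{\lambda n^2Y}=\sum_T2\ln\cosh(\lambda b_T/2).
\]
Uniformly for $|\lambda|\le3\ln n$, we have $\Psi''(\lambda)=1+o(1)$. Hence $\Psi'(\lambda)=(1+o(1))\lambda$ and $\Psi(\lambda)=(1+o(1))\lambda^2/2$. Let $\Pr_\lambda$ be the measure with density $e^{\lambda n^2Y-\Psi(\lambda)}$. Under it, the values of $g$ are independent with means $1/2+o(1)$, and
\begin{equation}\label{eq:tilt}
\Pr[Y=y]=e^{\Psi(\lambda)-\lambda\tau}\,{\Pr}_\lambda[Y=y].
\end{equation}
We evaluate the last factor by~\eqref{eq:inv}. By~\eqref{eq:bit}, the integrand has modulus at most $\exp(-2\sum_T\|\theta w_{|T|}\|^2)$. Choose a constant $C$ such that $m^C$ exceeds $n^2$ plus the number of omitted sets. Let $K$ and $\rho$ be given by Lemma~\ref{lem:round} with $d=m$ and $r=1$. There are three ranges.

\emph{Range $\rho<|\theta|\le D/2$.} By Lemma~\ref{lem:round}, $\sum_T\|\theta w_{|T|}\|^2\ge n^2$. The integral over this range is at most $De^{-n^2}=o(1)$.

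\emph{Range $1/(2w_2)<|\theta|\le\rho$.} Let $k$ be the least index with $|\theta|w_k\le1/2$. Then $3\le k\le K+1$, because $\rho w_{K+1}\to0$. As $w_k/w_{k-1}\sim k/n$, we have $\|\theta w_k\|\ge1/(2n)$. There are $\Omega(n^3)$ sets of size $k$ in the sum, so the integrand is $e^{-\Omega(n)}$. The integral is again $o(1)$.

\emph{Range $|\theta|\le1/(2w_2)$.} Substitute $\theta=n^2\eta$. Here $\|\theta w_{|T|}\|=|\eta|b_T$, so the integrand has modulus at most $e^{-\eta^2}$. The integral is $O(n^2)$.

Thus $\Pr_\lambda[Y=y]=O(n^2/D)$, and~\eqref{eq:tilt} with $\lambda=\pm1$ gives (a).

For (b), choose $\lambda=(1+o(1))\tau$ with $\Psi'(\lambda)=\tau$. Under $\Pr_\lambda$, the variable $n^2Y-\tau$ has mean 0 and variance $1+o(1)$, and it is a sum of independent terms of size $O(1/n)$. By Lindeberg's central limit theorem, the integrand in the third range tends to $e^{-2\pi^2\eta^2}$, along any sequence of choices of $B$ and $y$. The range of $\eta$ grows to all of $\R$. By dominated convergence, the integral is $(1+o(1))n^2/\sqrt{2\pi}$. Since $\Psi(\lambda)-\lambda\tau=-(1+o(1))\tau^2/2$, part (b) follows from~\eqref{eq:tilt}.
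\end{proof}

\subsection{Issue I3}

\PropThree*
\begin{proof}
Fix $\alpha=(\vv,i)$, and let $p=\Pr[X_\alpha=0]$, which is the same for all edges. Write
\[
X_\alpha=w_0\xi_\emptyset+w_1N+Y,\qquad N=\sum_{l\ne i}\xi_{\{l\}},
\]
with $Y$ as in Lemma~\ref{lem:llt} for $B=\emptyset$. The three terms are independent. We have $\Pr[N=k]=\binom{2m}{m+k}4^{-m}$. This is largest at $k=0$, and it is asymptotic to $1/\sqrt{\pi n}$ for each fixed $k$. Also, $n^2w_1\to1$ and $n^2w_0\sim n$.

The event $\xi_\emptyset=0$ has probability $1/2$. Use Lemma~\ref{lem:llt}(b) for each fixed $k$, and Lemma~\ref{lem:llt}(a) to dominate the sum. This gives
\[
\sum_k\Pr[N=k]\Pr[Y=-w_1k]=(1+o(1))\frac1{\sqrt{\pi n}}\cdot\frac{n^2\vartheta}{D}.
\]
Now let $\xi_\emptyset\ne0$. The event $|N|\ge n/2$ has probability $e^{-\Omega(n)}$. Outside it, $X_\alpha=0$ requires $n^2|Y|\ge n/3$. By Lemma~\ref{lem:llt}(a), both cases contribute $e^{-\Omega(n)}/D$. Therefore
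\[
p=(1+o(1))\frac{\vartheta\,n^{3/2}}{2\sqrt\pi\,D}.
\]
The union bound over the edges gives $P_3(n)\le n2^{n-1}p$.

For the lower bound, Lemma~\ref{lem:anti}(b,c) gives
\[
\sum_{\alpha'\ne\alpha}\Pr[X_\alpha=X_{\alpha'}=0]\le\frac{n^{O(1)}}D\Bigl(\frac1{\Pi_m}+\frac{2^n}{L_n}\Bigr)=o(p),
\]
where we used $L_n=e^{n+o(n)}$ and $e>2$.

It remains to check relevancy. If $\xi_\emptyset\ne0$, then $\{i\}$ is a CXp. Suppose that $\xi_\emptyset=0$ and that both $1$ and $-1$ occur among the $\xi_{\{l\}}$. For one of these two indices $l$, we have $g(\emptyset)=g(i)=g(l)\ne g(\{l,i\})$, so $\{l,i\}$ is a CXp. Hence $i$ can be irrelevant only if the $\xi_{\{l\}}$ miss one of the values $\pm1$. This event has probability at most $2(3/4)^m$ and is independent of $Y$. By Lemma~\ref{lem:llt}(a), the probability that it occurs and $X_\alpha=0$ is $o(p)$.

So, with probability $(1-o(1))p$, feature $i$ is relevant at $\vv$ and $\alpha$ is the only edge with value zero. These events are disjoint for distinct edges. Hence $P_3(n)\ge(1-o(1))n2^{n-1}p$.
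\end{proof}

\subsection{Issue I4}

Let $\gamma=\frac14\ln\frac83$. For a graph $G$, let $|G|$ be its number of edges and $\operatorname{tr}(G)$ its number of triangles. We use two published results, valid for each $\varepsilon>0$.
\begin{itemize}[topsep=3pt]
\item \emph{Triangle removal}~\cite{rs}. There is a $\delta>0$ such that every graph on $a$ vertices with at most $\delta a^3$ triangles can be made triangle-free by deleting at most $\varepsilon a^2$ edges.
\item \emph{Containers}~\cite{bms,saxton}. For large $a$, there is a family of at most $2^{\varepsilon a^2}$ graphs on $\{1,\dots,a\}$, each with at most $(1/4+\varepsilon)a^2$ edges, such that every triangle-free graph on $\{1,\dots,a\}$ is a subgraph of one of them.
\end{itemize}

\begin{lemma}\label{lem:graphs}
Let $q_a=2^{-\binom a2}\sum_G2^{-|G|}(3/4)^{\operatorname{tr}(G)}$, the sum being over all graphs on $\{1,\dots,a\}$. Then $q_a\le\exp(-(\gamma-o(1))a^2)$ as $a\to\infty$.
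\end{lemma}
\begin{proof}
The subgraphs of a graph $H$ satisfy $\sum_{G\subseteq H}2^{-|G|}=(3/2)^{|H|}$. So the graphs with at least $2a^2$ triangles contribute at most $(3/2)^{a^2/2}(3/4)^{2a^2}\le1$ to the sum. By triangle removal, every other graph is a triangle-free graph together with $o(a^2)$ further edges. These edges can be chosen in $2^{o(a^2)}$ ways, and adding them does not increase $2^{-|G|}$. By the container theorem, the sum of $2^{-|G|}$ over triangle-free graphs is at most $(3/2)^{a^2/4+o(a^2)}$. Finally, $2^{-a^2/2}(3/2)^{a^2/4}=e^{-\gamma a^2}$.
\end{proof}

\PropFour*
\begin{proof}
Fix $\vv$ and distinct features $i,j$. Let $\alpha=(\vv,i)$, and condition on $g(\emptyset)=0$. Let $X_1$ be the part of $X_\alpha$ that comes from the sets $T$ with $|T|\le1$. The constant to be obtained is $1/2+1/\gamma$.

\medskip\noindent\emph{Upper bound.}
We bound the probability that $j$ is irrelevant and $X_\alpha=0$. For $A\subseteq\F\setminus\{i,j\}$ with $|A|=a$, define two events.
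\begin{itemize}[topsep=3pt]
\item $\mathcal A$: the set $\{l\notin\{i,j\}:g(l)=0\}$ equals $A$.
\item $\mathcal H$: if $T\subseteq A$ has size 2 or 3, and $g$ vanishes on all subsets of $T$ of size at least 2, then $g(T+j)=0$.
\end{itemize}
If $\mathcal A$ holds and $j$ is irrelevant, then $\mathcal H$ holds. Otherwise some such $T+j$ would contain a CXp that is not a subset of $T$, and this CXp would contain $j$. To compute $\Pr[\mathcal H]$, condition on the graph of pairs in $A$ on which $g=0$. Each edge imposes a condition of probability $1/2$, and each triangle imposes one of probability $3/4$. These conditions involve disjoint sets of values. Thus $\Pr[\mathcal H]=q_a$. The event $\mathcal H$ is independent of the values $g(T)$ and $g(T+i)$ with $|T|\le1$.

Reveal $g(T)$ and $g(T+i)$ for $|T|\le1$, and for all $T\subseteq A+j$ with $2\le|T|\le4$. These $O(n^4)$ values determine $\mathcal A$ and $\mathcal H$. Write $X_\alpha=X_1+X_2+Y$, where $X_2$ comes from the revealed sets of sizes 2 to 4, and $Y$ comes from the unrevealed sets. Then
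\[
|X_2|\le\sum_{k=2}^4(a+1)^kw_k=O\bigl((a+1)^2n^{-3}\bigr).
\]
Put $\lambda=(\ln n)/w_1\sim n^2\ln n$. Let $\omega=-1$ if $g(i)=0$, and $\omega=1$ if $g(i)=1$. By~\eqref{eq:var},
\[
\E\,e^{\omega\lambda Y}\le\exp\Bigl(\frac{\lambda^2}4\sum_{|T|\ge2}w_{|T|}^2\Bigr)=\exp\bigl((\tfrac12+o(1))\ln^2n\bigr).
\]
Tilt the unrevealed values by $e^{\omega\lambda Y}$, as in~\eqref{eq:tilt}. They stay independent, with means $1/2+o(1)$, so Lemma~\ref{lem:anti}(a) applies to the tilted measure. Given the revealed values, the probability that $Y=-X_1-X_2$ is therefore at most
\begin{equation}\label{eq:cond}
\frac1D\exp\Bigl((\tfrac12+o(1))\ln^2n+\omega\lambda X_1+O\bigl((a+1)^2\tfrac{\ln n}n\bigr)\Bigr).
\end{equation}

Next we average $e^{\omega\lambda X_1}$. If $g(i)=0$, it equals $\prod_{l\ne i}n^{g(\{l,i\})-g(l)}$. If $g(i)=1$, it is at most $\prod_{l\ne i}n^{g(l)-g(\{l,i\})-1}$, because $w_0\ge mw_1$. In both cases, average the factor of $l$ over $g(\{l,i\})$. The result is $(1+1/n)/2$ when $g(l)=1$, and at most $n(1+1/n)/2$ when $g(l)=0$. Since $\Pr[\mathcal A]=2^{-(n-2)}$, we obtain
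\[
\E\bigl[\mathbf 1_{\mathcal A}\,e^{\omega\lambda X_1}\bigr]=O(4^{-n}n^{a+1}).
\]
There are at most $n^a$ sets $A$ of size $a$. Combining this with~\eqref{eq:cond}, the probability that $j$ is irrelevant and $X_\alpha=0$ is at most
\[
\frac{\exp((\frac12+o(1))\ln^2n)}{4^nD}\sum_an^{2a}\,q_a\exp\Bigl(O\bigl((a+1)^2\tfrac{\ln n}n\bigr)\Bigr).
\]
Fix $0<\delta<\gamma$. By Lemma~\ref{lem:graphs}, for large $n$ each summand is at most a constant times
\[
\exp\bigl(2a\ln n-(\gamma-\delta)a^2\bigr)\le\exp\bigl(\ln^2n/(\gamma-\delta)\bigr).
\]
Sum over $a$ and over the at most $n^22^n$ choices of $(\vv,i,j)$. Letting $\delta\to0$ gives the upper bound.

\medskip\noindent\emph{Lower bound.}
Let $a=\lfloor(\ln n)/\gamma\rfloor$ and $b=\lfloor\ln n\rfloor$. Choose disjoint sets $A,A'\subseteq\F\setminus\{i,j\}$ of sizes $a$ and $a+b$, and fix a balanced complete bipartite graph $H$ on $A$. Impose the following conditions.
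\begin{enumerate}[topsep=3pt]
\item $g(i)=g(j)=g(\{i,j\})=0$.
\item For $l\notin\{i,j\}$, the pair $(g(l),g(\{l,i\}))$ is $(0,1)$ if $l\in A$, is $(1,0)$ if $l\in A'$, and is $(1,1)$ otherwise.
\item The pairs in $A$ on which $g=0$ form a subgraph $G$ of $H$.
\item $g(T+j)=0$ whenever $T$ is a singleton in $A$ or an edge of $G$.
\end{enumerate}
For given $A$ and $A'$, these conditions hold with probability
\[
2^{-(2n-1)}\,2^{-a}\,2^{-\binom a2}(3/2)^{\lfloor a^2/4\rfloor}=4^{-n}e^{-\gamma a^2+O(a)}.
\]
Different pairs $(A,A')$ give disjoint events, and there are $n^{2a+b}e^{-o(\ln^2n)}$ pairs. The total probability is thus $4^{-n}\exp((1/\gamma+1+o(1))\ln^2n)$.

Under these conditions $i$ is relevant, since $\{l,i\}$ is a CXp for every $l\in A$. To see that $j$ is irrelevant, suppose that $T+j$ is a CXp with $j\notin T$. Then $g$ vanishes on all subsets of $T$. As $G$ has no triangle, $T$ is empty, or $\{i\}$, or a singleton in $A$, or an edge of $G$. In each case $g(T+j)=0$, a contradiction.

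Reveal $g(T)$ and $g(T+i)$ for $|T|\le1$ and for all $T\subseteq A+j$. These $n^{O(1)}$ values determine whether conditions 1 to 4 hold; suppose that they do. Then $X_1=bw_1$. The other revealed sets contribute at most $\sum_{k\ge2}\binom{a+1}kw_k=O(n^{-3}\ln^2n)$ in absolute value. So $X_\alpha=0$ means that the variable $Y$ of Lemma~\ref{lem:llt}, with $B=A+j$, equals a given $y\in\frac1D\Z$ with $n^2y=-(1+o(1))\ln n$. By Lemma~\ref{lem:llt}(b), the conditional probability of this is
\[
D^{-1}\exp\bigl(-(\tfrac12+o(1))\ln^2n\bigr).
\]
By Lemma~\ref{lem:anti}(c), the conditional probability that $\alpha$ and some edge outside $\{\alpha,\bar\alpha\}$ both have value zero is at most $n^{O(1)}2^n/(DL_n)=e^{-\Omega(n)}/D$. This is negligible in comparison.

Let $\mathcal E_\vv$ be the event that $i$ is relevant at $\vv$, that $j$ is irrelevant at $\vv$, that $X_\alpha=0$, and that no edge outside $\{\alpha,\bar\alpha\}$ has value zero. We have shown that
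\[
\Pr[\mathcal E_\vv]\ge4^{-n}D^{-1}\exp\bigl((1/\gamma+\tfrac12+o(1))\ln^2n\bigr).
\]
On $\mathcal E_\vv$, the edge $(\vv,j)$ has a non-zero value, so I4 holds at $\vv$. If $\mathcal E_\vv$ and $\mathcal E_{\vv'}$ both hold, then $\vv'$ is an endpoint of $\alpha$ or of $\bar\alpha$. So each function belongs to at most four of these events, and $P_4(n)\ge\frac14\sum_\vv\Pr[\mathcal E_\vv]$.
\end{proof}

\subsection{Issue I$\star$}

\PropStar*
\begin{proof}
We prove the upper bound on the fraction for the weaker condition, and the lower bound for \Istar. Put
\[
s_0=\sqrt{(n\ln n)/2},\qquad\ell=\lfloor(n\ln2)/s_0\rfloor.
\]
Since $\log_2(n/\ell)\sim\frac12\log_2n$, both $\binom m\ell$ and $\sum_{k\le\ell}\binom nk$ are $2^{(1+o(1))s_0}$. Fix a small $\delta>0$ and a point $\vv$, and take $g(\emptyset)=0$. For $h:2^\F\to\R$, let $\bar h$ denote the average of $h$. Efficiency, which holds for real-valued functions as well, reads $\sum_i\sigma_i(h)=h(\emptyset)-\bar h$.

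\medskip\noindent\emph{Upper bound.}
Fix $J\subseteq\F$, and let $s=|J|$ and $R=\F\setminus J$. We bound the probability that $J$ is the set of irrelevant features and that $\sigma_i(g)=0$ for all $i\in R$.

Irrelevancy forces $g$ to vanish on all subsets of $J$, which has probability $2^{1-2^s}$. This suffices when $s\ge(1-\delta)s_0$. Assume from now on that $s<(1-\delta)s_0$. By efficiency, the event implies
\begin{equation}\label{eq:eff}
\bar g=-\sum_{j\in J}\sigma_j(g).
\end{equation}
Split each $\sigma_j(g)$ into a near part, from the sets $T$ with $|T\cap R|\le\ell$, and a far part, from the other sets. For $B\subseteq R$, let
\[
f_B(t)=\sum_{Z\subseteq J}t^{|Z|}(1-t)^{s-|Z|}g(B\cup Z).
\]
Differentiating gives the Margulis--Russo formula
\[
f_B'(t)=\sum_{j\in J}\sum_{Z\subseteq J\setminus j}t^{|Z|}(1-t)^{s-1-|Z|}\bigl(g(B\cup Z+j)-g(B\cup Z)\bigr).
\]
So the near parts contribute to the right side of~\eqref{eq:eff} the amount
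\begin{equation}\label{eq:near}
\int_0^{1/2}\sum_{B\subseteq R,\ |B|\le\ell}t^{|B|}(1-t)^{n-s-|B|}f_B'(t)\,dt.
\end{equation}
We always have $f_B'\le s$. If $st\le1$, then $t^{|Z|}(1-t)^{s-|Z|}$ has a non-negative derivative for every $Z\ne\emptyset$. These functions sum to $1-(1-t)^s$, and the term for $Z=\emptyset$ is non-increasing. Hence $f_B'(t)\le s(1-t)^{s-1}$ in that range.

Let $t_0=(1+\delta)\ell/n$, so that $st_0\le(1-\delta^2)\ln2<1$. Splitting the integral at $t_0$ bounds~\eqref{eq:near} by
\[
1-(1-t_0)^s+s\Pr[\Bin(n-s,t_0)\le\ell]\le1-2^{\delta^2-1}+o(1),
\]
since the probability is $e^{-\Omega(\ell)}$ by the Chernoff bound. The right side is at most $1/2-2\eta$, for some $\eta>0$ that depends only on $\delta$.

As $s/n\to0$, equation~\eqref{eq:eff} now requires either that $\bar g<1/2-\eta$, or that some far part exceed $1/n$ in absolute value. By Hoeffding's inequality and~\eqref{eq:var}, this has probability at most
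\[
e^{-\Omega(2^n)}+2n\exp\bigl(-2/(n^2w_\ell)\bigr).
\]
Here $1/w_\ell\ge\binom m\ell=2^{(1+o(1))s_0}$. A union bound over the $4^n$ pairs $(\vv,J)$ shows that the fraction is at most $2^{-2^{(1-\delta-o(1))s_0}}$.

\medskip\noindent\emph{Lower bound.}
Fix a set $J$ of size $s=\lceil(1+\delta)s_0\rceil$ and a feature $j\in J$, and let $R=\F\setminus J$.

\smallskip\noindent\emph{Step 1: a fractional solution.}
For $\beta\in[0,1/2]$, let $h(T)=0$ if $T\subseteq J$. For $T\not\subseteq J$, let
\[
h(T)=\begin{cases}
1&\text{if }|T|\le6,\\
1/2-\beta&\text{if }8\le|T|\le\ell\text{ and }T\cap J=\emptyset,\\
1/2+\beta&\text{if }8\le|T|\le\ell\text{ and }T\cap J\ne\emptyset,\\
1/2&\text{if }|T|=7\text{ or }|T|>\ell.
\end{cases}
\]
Then $\bar h=1/2+o(1)$. In $\sigma_j(h)$, the sets with $|T|\le7$ or $|T|=\ell$ contribute at most $9/n$ in absolute value, by~\eqref{eq:w}. For any other set, $h(T)-h(T+j)$ equals $-2\beta$ if $T\subseteq R$ and $|T|<\ell$, and it is zero otherwise. Uniformly for $k\le\ell$,
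\[
\binom{n-s}kw_k=\frac{1+o(1)}n\prod_{l<k}\Bigl(1-\frac{s-1}{m-l}\Bigr)=\frac{1+o(1)}n\,e^{-sk/n}.
\]
We sum over $8\le k<\ell$ and use $s\ell/n\to(1+\delta)\ln2$. Uniformly in $\beta$, this gives
\[
s\,\sigma_j(h)=-2\beta\bigl(1-2^{-1-\delta}\bigr)+o(1).
\]
So $s\sigma_j(h)+\bar h$ is positive at $\beta=0$ and negative at $\beta=1/2$. Choose $\beta$ to make it zero. The function $h$ is invariant under permutations of $J$ and of $R$. By efficiency, it follows that
\begin{equation}\label{eq:frac}
\sigma_i(h)=0\quad(i\in R),\qquad\sigma_i(h)=-\frac{1+o(1)}{2s}\quad(i\in J).
\end{equation}

\smallskip\noindent\emph{Step 2: switches.}
Let $w'_k=w_k+w_{k+1}=u_k^{n-2,1}$. For $i\ne j$, a \emph{switch of type $(i,k)$} is a pair $(T+i,T+j)$, where $T\subseteq\F\setminus\{i,j\}$, $|T|=k$ and $T\not\subseteq J$. Suppose that we subtract $x$ from the value at $T+i$ and add $x$ to the value at $T+j$. By~\eqref{eq:sigma}, this changes $\sigma_i$ by $xw'_k$, changes $\sigma_j$ by $-xw'_k$, and changes no other $\sigma_l$.

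For each $i\ne j$, reserve $2n^4$ \emph{coarse} switches of type $(i,6)$. For each $i\ne j$ and each $6\le k\le n-8$, reserve $4n$ \emph{fine} switches of type $(i,k)$. Also reserve $2n$ \emph{spare} subsets of $R$ of size 8. All the reserved sets can be chosen distinct, greedily. Indeed, there are $O(n^5)$ of them, each rules out at most two choices of $T$ for a given type, and every type has at least $\frac12\binom{n-2}6$ choices.

\smallskip\noindent\emph{Step 3: random rounding.}
In each group of coarse or fine switches of one type, give $g$ the values $(1,0)$ on half of the switches and $(0,1)$ on the other half. On each unreserved set $T$, let $g(T)$ be an independent bit of mean $h(T)$. Then choose the values on the spare sets so that $2n$ divides $\mu=\sum_{T\subseteq\F}(-1)^{|T|}g(T)$.

We compare $\sigma_i(g)$ with $\sigma_i(h)$, for any $i\in\F$. The two functions agree on the sets of size at most 6. Each larger set has a coefficient of absolute value at most $w_6$ in $\sigma_i$, and the absolute values of all the coefficients sum to 1. There are three sources of difference.
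\begin{itemize}[topsep=3pt]
\item The coarse switches contribute nothing. On them $h=1/2$, and the effects of the two halves of each group cancel.
\item The fine switches and the spare sets contribute $O(n^3w_6)$.
\item By Hoeffding's inequality, the random bits contribute at most $n^{15/4}w_6$ in absolute value, except with probability $2\exp(-2n^{15/2}w_6)=e^{-\Omega(\sqrt n)}$.
\end{itemize}
So, with probability at least $1/2$,
\begin{equation}\label{eq:close}
|\sigma_i(g)-\sigma_i(h)|=o(n^4w_6)\qquad\text{for all }i\in\F.
\end{equation}
Moreover, $\sigma_i(g)$ is the integral over $[0,1/2]$ of an integer polynomial of degree at most $m$, whose coefficient of $t^m$ is $(-1)^m\mu$. That term integrates to $\pm\mu/(n2^n)$, a multiple of $2^{-(n-1)}$. Hence $\sigma_i(g)\in\frac1{D_{n-1}}\Z$.

\smallskip\noindent\emph{Step 4: exact correction.}
Assume~\eqref{eq:close}. Exchanging the two values of a switch of type $(i,k)$ changes $\sigma_i$ by $\pm w'_k$. Each sign is available $n^4$ times in a coarse group and $2n$ times in a fine group. For each $i\in R$, use coarse switches to reach $|\sigma_i|\le w'_6$. The value stays in $\frac1{D_{n-1}}\Z$. By Lemma~\ref{lem:digits}, with $d=n-2$ and $K=6$, the fine switches can then make it exactly zero.

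These operations affect only one other value, namely $\sigma_j$. Its total change is the negative of the sum of the corrections, which is $o(n^5w_6)=o(1/s)$. By~\eqref{eq:frac}, we still have $\sigma_i=-(1+o(1))/(2s)$ for all $i\in J$. If the largest $|\sigma_i|$ is attained at some $i\ne j$, use one switch of type $(i,6)$ to increase $|\sigma_i|$ and decrease $|\sigma_j|$. In either case, a single feature of $J$ now has the largest absolute value.

The final $g$ vanishes on all subsets of $J$ and equals 1 on every singleton of $R$. So its CXps are exactly those singletons, and the relevant features are exactly those of $R$. Thus \Istar\ holds at $\vv$.

\smallskip\noindent\emph{Step 5: counting.}
Let $U$ consist of the subsets of $J$, the sets of size at most $\ell$, and the reserved sets. Then $|U|\le2^{(1+\delta+o(1))s_0}$. Outside $U$, the values drawn in Step~3 are uniform and are never changed. So at least half of the assignments outside $U$ extend to a function that exhibits \Istar. This gives $P_\star(n)\ge2^{-|U|-1}$.

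Letting $\delta\to0$ in the two bounds completes the proof.
\end{proof}

\end{document}
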